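\documentclass[12pt]{amsart}

\usepackage[text={6in,8in},centering,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\xc}[1]{\par\vspace{.1cm}\noindent{\em #1} }
\newcommand{\mab}[1]{\par\vspace{.2cm}\noindent{\textbf{#1 }}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title[When the twist is needed, and when it is enough]{Dynamic Global Stabilization of Locally Stabilizable Sets: when the twist is needed, and when it is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a compact subset of the state space $M$ of a smooth control system, and assume that a smooth state feedback stabilizes $A$ locally. We determine when a finite-dimensional dynamic feedback, defined on a fibre bundle over $M$, can make a section over $A$ globally asymptotically stable. This is possible if and only if the homotopy fibre of the inclusion of the local basin in $M$ is finite-dimensional up to homotopy and a controllability condition holds. The latter is automatic for fully actuated mechanical systems and for affine systems with bracket-generating input fields. The bundle of the controller is unique up to fibre homotopy equivalence, which tells exactly when it must be twisted. We obtain tasks, such as bringing a fully actuated spherical pendulum to a prescribed high energy, that a twisted controller solves from every initial state and that no controller on a trivial bundle solves.
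\end{abstract}

\maketitle

\section{Introduction}

A compact submanifold $A$ of a state space $M$ can be globally stabilized by {\em state feedback} only if the inclusion $A\to M$ is a homotopy equivalence~\cite{wilson,bhat,moulay}. A {\em dynamic} feedback
\begin{equation}\label{eq:intro}
\dot x=f(x,\kappa(x,u)),\qquad \dot u=g(x,u)
\end{equation}
offers more room. Belabbas and Ko~\cite{belabbas} stressed that~\eqref{eq:intro} need only hold in charts: the closed loop may evolve on a twisted bundle over $M$ instead of a product $M\times U$. They proved that no bundle with connected fibre allows a point of a non-contractible manifold to be stabilized globally. They also proved that, over a closed manifold, trivial bundles still fail when one initial state may be discarded. These conditions are only necessary. They leave open whether twisting can ever give global stability with no exceptional state, and how the bundle should be chosen.

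We answer both questions for compact targets that are locally stabilizable by state feedback. For a submanifold $A$, the answer is read from the space $F_x$ of continuous paths from a state $x$ to $A$. Suppose that a controller globally stabilizes $A$ together with a continuous choice of its own state over $A$. Then its state space over $x$ has the homotopy type of $F_x$, and it is twisted over $M$ in the same way as the spaces $F_x$. In particular, $F_x$ must be finite-dimensional up to homotopy. Our main result is the converse: apart from a controllability condition, which is also necessary, {\em this is the only obstruction}.

For a point, $F_x$ is equivalent to the loop space of $M$, and the criterion gives the negative answer of~\cite{belabbas}. For other targets it often holds with a nontrivial twist. Two examples are keeping the tip of a planar three-link arm on a line, and regulating the energy of a spherical pendulum above its maximal potential energy. In both, a twisted controller with connected fibre succeeds from all initial states, and no controller on a trivial bundle does. We know of no earlier result that separates the two kinds of controllers without an exceptional set.

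Among related works, the topology of basins of attraction is studied in~\cite{wilson,moulay,jongeneel}, and local obstructions to the stabilization of compact sets in~\cite{kvalheim,jsj}. In~\cite{yao}, a controller state on a trivial bundle is used to follow paths in $\R^n$ globally. Our proofs draw on four earlier ideas. The identification of the controller space extends the loop space argument of~\cite{belabbas}. The construction of the bundle extends the open fibre smoothing theorem of Casson and Gottlieb~\cite{casson} to fibres that need not be finite complexes, by a fibrewise form of an argument of Mazur~\cite{mazur}. The use of a clock to turn open-loop controls into a feedback is in the tradition of~\cite{coron,coronrosier}. Finally, we verify the controllability condition, which is in the spirit of~\cite{sarychev}, by the saturation method of Jurdjevic and Kupka~\cite{jurdjevic}.

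All manifolds are smooth, finite-dimensional, second countable and without boundary. The state space $M$ is connected. Controller spaces are nonempty, but need not be compact or connected.

\section{On dynamic feedback and path fibrations}

We consider a smooth control system
\begin{equation}\label{eq:plant}
\dot x=f(x,v),\qquad x\in M,\quad v\in\R^m,
\end{equation}
whose solutions may escape in finite time, and a nonempty compact set $A\subseteq M$. A compact set is {\em asymptotically stable} if it is Lyapunov stable and attracts a neighborhood of itself. It is {\em globally} so if all solutions exist for $t\ge0$ and converge to it.

\mab{Standing assumption.} Some smooth state feedback, defined near $A$, makes $A$ asymptotically stable. We extend it to $M$ with a cutoff and absorb it in $f$. Thus $A$ is asymptotically stable for $\dot x=f(x,0)$. We denote by $\varphi_t$ the flow of this equation and by $B$ the basin of $A$.

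\begin{definition}[Dynamic feedback]
A {\em dynamic feedback} for~\eqref{eq:plant} consists of a smooth fibre bundle $p:E\to M$ with fibre $U$, a smooth map $\kappa:E\to\R^m$, and a smooth vector field $X$ on $E$ such that $dp\,X(z)=f(p(z),\kappa(z))$ for all $z\in E$. We write $\Phi_t$ for the flow of $X$.
\end{definition}

In a local trivialization, $X$ has the form~\eqref{eq:intro}. The first two notions below are the versions for sets of those in~\cite{belabbas}.

\begin{definition}
A dynamic feedback
\begin{enumerate}
\item {\em strongly globally stabilizes} $A$ if $s(A)$ is globally asymptotically stable for some continuous section $s:A\to E$ of $p$;
\item {\em weakly globally stabilizes} $A$ if $X$ is forward complete, $p(\Phi_tz)\to A$ for all $z$, and each neighborhood $O$ of $A$ contains a neighborhood $O'$ with $\Phi_t(p^{-1}O')\subseteq p^{-1}O$ for all $t\geq0$;
\item {\em regulates} $A$ if some compact subset of $p^{-1}(A)$ is globally asymptotically stable.
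\end{enumerate}
\end{definition}

Strong stabilization implies regulation. We use regulation in impossibility statements, to show that they do not depend on the shape of the attractor.

\mab{The path fibration of the target.} Let $I=[0,1]$ and set
$$
P:=\{\gamma:I\to M \mbox{ continuous, with }\gamma(1)\in B\}.
$$
The map $P\to M$, $\gamma\mapsto\gamma(0)$, is a Hurewicz fibration. Its fibre $F$ is the {\em homotopy fibre} of the inclusion $B\to M$. If $A$ is a submanifold, then $A\to B$ is a homotopy equivalence, so $B$ can be replaced by $A$ without changing the fibre homotopy type of $P$.

\mab{Plans.} A {\em plan} is a continuous map $(\sigma,v):I\to[0,\infty)\times\R^m$. Its {\em trajectory} from $x_0$ is the solution on $I$, if it exists, of
$$
\frac{dx}{d\tau}=\sigma(\tau)f(x,v(\tau)),\qquad x(0)=x_0.
$$
This is a trajectory of~\eqref{eq:plant} in a rescaled time. The input may change during a {\em pause}, that is, while $\sigma=0$. A {\em family} of plans is always jointly continuous in $\tau$ and in the parameter.

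Let $D^k$ be the closed $k$-disc and $J:=(\partial D^k\times I)\cup(D^k\times\{1\})$. A continuous map $H:D^k\times I\to M$ is an {\em admissible family} if $H(J)\subseteq B$. In words, all its paths end in the basin, and those indexed by the boundary stay there. Two admissible families are {\em equivalent} if they are homotopic through admissible families relative to $D^k\times\{0\}$.

\begin{definition}
Condition {\rm(R)} holds if, for all $k\geq0$, every admissible family is equivalent to one formed by the trajectories of a family of plans.
\end{definition}

For $k=0$, this says that every state can be steered to $B$ along any prescribed homotopy class of paths.

\section{Statement of the main results.}

The standing assumption is in force in the next three theorems.

\begin{theorem}\label{th:main}
The set $A$ is strongly globally stabilizable by dynamic feedback if and only if {\rm(R)} holds and $F$ has the homotopy type of a finite-dimensional CW complex. In that case, the feedback can be chosen to apply the given local stabilizer, that is $\kappa=0$, near its attractor.
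\end{theorem}

The second result says that the task dictates the bundle. It can be viewed as a topological counterpart of the internal model principle~\cite{francis}.

\begin{theorem}\label{th:twist}\leavevmode
\begin{enumerate}
\item If a dynamic feedback on $p:E\to M$ strongly globally stabilizes $A$, then $E$ is fibre homotopy equivalent to $P$. In particular, $U\simeq F$.
\item If $A$ is strongly globally stabilizable, then it is so on a trivial bundle if and only if $P\to M$ is fibre homotopy trivial.
\item If $A$ is weakly globally stabilizable, on any bundle, then $F$ is contractible and $A$ is strongly globally stabilizable on a trivial bundle.
\end{enumerate}
\end{theorem}

For the following systems, the criterion of Theorem~\ref{th:main} is purely topological.

\begin{theorem}\label{th:R}
Condition {\rm(R)} holds, whatever the target, for
\begin{enumerate}
\item affine systems $\dot x=f_0(x)+\sum_iv_if_i(x)$, with arbitrary drift, such that $f_1,\dots,f_m$ and their iterated brackets span every tangent space;
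\item mechanical systems $\nabla_{\dot q}\dot q=Y_0(q,\dot q)+\sum_iv_iY_i(q)$ on $M=TQ$ that are fully actuated, meaning that $Y_1,\dots,Y_m$ span every tangent space of $Q$;
\item the rigid body on $SO(3)\times\R^3$ with torques about two principal axes whose moments of inertia differ.
\end{enumerate}
\end{theorem}

We give two applications. Their statements about regulation do not use the standing assumption. Recall that $M$ is {\em aspherical} if its universal cover is contractible.

\begin{corollary}\label{cor:closed}\leavevmode
\begin{enumerate}
\item If $M$ is aspherical and {\rm(R)} holds, then $A$ is strongly globally stabilizable. The controller space is homotopy equivalent to the preimage of $B$ in the universal cover.
\item If $M$ is not aspherical and $A$ is a point or an embedded circle, then $A$ is not strongly globally stabilizable.
\item If $M$ is closed and $A\neq M$, then no dynamic feedback on a trivial bundle regulates $A$. If moreover $\pi_1(M)$ is finite, none does on any bundle.
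\end{enumerate}
\end{corollary}

For a point, the controller space in (1) is connected only if $M$ is contractible, in agreement with~\cite{belabbas}. For larger targets it can be connected even when $M$ is closed. Consider a planar arm with three unit links, $\dot\theta=v$ on the torus $T^3$, and
$$
A=\{\cos\theta_1+\cos\theta_2+\cos\theta_3=0\}.
$$
This regular level set consists of the postures whose tip lies on a given line through the base. Its preimage in $\R^3$ is connected, since by Morse theory $\R^3$ is obtained from it by attaching cells of dimension at least $2$. Hence a twisted controller with connected fibre stabilizes $A$ globally, while no untwisted one regulates it.

\begin{corollary}\label{cor:energy}
Consider a fully actuated mechanical system on a closed connected manifold $Q$ of dimension $d\geq2$ with finite fundamental group. Let $\cH=\frac12|\dot q|^2+V(q)$ be its energy and $A=\{\cH=h\}$.
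\begin{enumerate}
\item If $\min V\leq h<\max V$, then no dynamic feedback regulates $A$.
\item If $h>\max V$, then $A$ is strongly globally stabilizable, and the least possible dimension of $U$ is $d-1$. A trivial bundle can be used if and only if the unit tangent bundle of $Q$ is fibre homotopy trivial. For $Q=S^d$, this means that $d=3$ or $d=7$.
\item If $h>\max V$ and $\chi(Q)\neq0$, then no dynamic feedback on a trivial bundle regulates $A$.
\end{enumerate}
\end{corollary}

The spherical pendulum is the case $Q=S^2$. Outside of Corollary~\ref{cor:energy}, we make no attempt to minimize the dimension of the controller.

\section{Background on stability and topology.}

We collect the known facts on which the proofs rely. See~\cite{hatcher} for basic homotopy theory.

Let a compact set $K$ be asymptotically stable for a smooth vector field on a manifold. Then $K$ has arbitrarily small open forward invariant neighborhoods, and it attracts compact subsets of its basin uniformly. Moreover, there is a smooth proper function $W\geq0$ on the basin with $W^{-1}(0)=K$ and $\dot W\leq-W$; see~\cite[Corollary 13]{mayhew}.

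A map or a homotopy is {\em over} $Z$ if it commutes with the projections to $Z$. Smooth bundles are Hurewicz fibrations. By Dold's theorems~\cite[Section 6]{dold}, a map over a manifold $Z$ between Hurewicz fibrations is a fibre homotopy equivalence if it is a homotopy equivalence of total spaces, or a homotopy equivalence on every fibre. A Hurewicz fibration over a contractible manifold is fibre homotopy trivial.

The space $F$ has the homotopy type of a CW complex~\cite{milnor}. By the long exact sequence, its set of components and its homotopy groups are countable. A CW complex with these properties is equivalent to a countable subcomplex. A countable finite-dimensional CW complex is equivalent to a locally finite, finite-dimensional simplicial complex~\cite[Theorem 13]{whitehead}, and so to a neighborhood of that complex in a Euclidean space. Hence, {\em if $F$ is equivalent to a finite-dimensional CW complex, it is equivalent to an open subset $U_0$ of a Euclidean space.}

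We also use the corner term of the Serre spectral sequence~\cite{serre}.

\begin{lemma}\label{lem:corner}
Let $Y\to Z$ be a fibration with $Z$ simply connected, and take homology with coefficients in a field. If the homologies of $Z$ and of the fibre have highest nonzero degrees $d$ and $r$, both finite, then $H_{d+r}(Y)\neq0$.
\end{lemma}

Finally, we record two operations on families of plans. The {\em truncation} of $(\sigma,v)$ by a continuous function $\chi(\lambda)\in[0,1]$ is the family $(\chi\sigma(\lambda,\chi\tau),v(\lambda,\chi\tau))$. It stops each trajectory at time $\chi(\lambda)$. To {\em concatenate} two families, we reparametrize them so that $\sigma$ vanishes at the endpoints, and insert a pause during which the input is interpolated linearly. If $\sigma$, or $v$, vanishes identically at some $\lambda$ in both families, it does so in the concatenation.

\section{Proof of the results}

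\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:twist}: necessity}

\begin{proposition}\label{prop:forced}
If a dynamic feedback on $p:E\to M$ strongly globally stabilizes $A$, then $E$ is fibre homotopy equivalent to $P$.
\end{proposition}

\begin{proof}
Let $K=s(A)$ be the attractor. The bundle $E$ embeds over $M$ in some $M\times\R^r$ as a fibrewise neighborhood retract. By Tietze's theorem, $s$ therefore extends to a section over an open neighborhood $O\subseteq B$ of $A$, which we take forward invariant under $\varphi_t$. The flow $\varphi_t$ compresses every map $(D^k,\partial D^k)\to(B,O)$ into $O$, so $O\to B$ is a homotopy equivalence.

We claim that $s:O\to E$ is one as well. Since $sp$ is the identity on $K$, there is a forward invariant open neighborhood $N\subseteq p^{-1}(O)$ of $K$ on which $z$ and $sp(z)$ are joined by a unique short geodesic. These geodesics deform $N$ into $s(O)$ and fix $N\cap s(O)$.

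Let $b:(D^k,\partial D^k)\to(E,s(O))$ be continuous. Moving its boundary by $s\varphi_tp$ and extending the homotopy, we may assume that $b(\partial D^k)\subseteq N$. For large $T$, we have $\Phi_Tb(D^k)\subseteq N$, and the track of the boundary under $\Phi_t$ lies in $N$. Thus $b$ is homotopic relative to $\partial D^k$ to a map into $N$, and then to a map into $s(O)$. Whitehead's theorem gives the claim.

Let $P_O\subseteq P$ consist of the paths ending in $O$. Lifting each path $\gamma$ backwards from $s(\gamma(1))$ defines a map $P_O\to E$ over $M$. By the above, this map and the inclusion $P_O\to P$ are homotopy equivalences. Hence both are fibre homotopy equivalences.
\end{proof}

\begin{proposition}\label{prop:Rnec}
If $A$ is strongly or weakly globally stabilizable, then {\rm(R)} holds. In the weak case, $F$ is contractible.
\end{proposition}

\begin{proof}
We first choose an open forward invariant set $N\subseteq p^{-1}(B)$ that every closed-loop trajectory enters, and a forward invariant open neighborhood $O\subseteq B$ of $A$. In the strong case, $N$ is a neighborhood of $s(A)$, and $O$ is so small that $s$ extends to a section $O\to N$. In the weak case, $O$ is so small that $N:=\bigcup_{t\geq0}\Phi_t(p^{-1}O)$ lies in $p^{-1}(B)$. In both cases, $\Phi_T$ maps any given compact set into $N$ when $T$ is large.

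Let $H$ be admissible, and assume first that $H(J)\subseteq O$. Then $H$ has a lift $\tilde H$ to $E$ with $\tilde H(J)\subseteq N$. In the strong case, extend the lift $sH|_J$ by the homotopy lifting property. In the weak case, any lift will do. Choose $T$ with $\Phi_T\tilde H(D^k\times I)\subseteq N$. As $a$ goes from $0$ to $1$, the two successive homotopies
$$
\Phi_{aT\tau}\tilde H(\lambda,\tau)\qquad\mbox{and}\qquad\Phi_{T\tau}\tilde H(\lambda,(1-a)\tau)
$$
are stationary for $\tau=0$ and keep $J$ in $N$. Hence $H$ is equivalent to $p\,\Phi_{T\tau}\tilde H(\lambda,0)$. These are the trajectories of the plans $\sigma=T$, $v=\kappa(\Phi_{T\tau}\tilde H(\lambda,0))$.

For general $H$, choose $T$ with $\varphi_TH(J)\subseteq O$. Let $\theta:D^k\times I\to[0,T]$ be continuous, equal to $T$ on $J$, and supported in $H^{-1}(B)$. Set
$$
H_0(\lambda,\tau)=\varphi_{\tau\theta(\lambda,0)}H(\lambda,0),\qquad H_1(\lambda,\tau)=\varphi_{\theta(\lambda,\tau)}H(\lambda,\tau).
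$$
Scaling $\theta$ down to zero shows that $H$ is equivalent to $H_0$ followed by $H_1$. The family $H_0$ consists of trajectories with $v=0$, and the first case applies to $H_1$. Concatenating the plans proves (R).

In the weak case, take a map $(D^k,\partial D^k)\to(M,B)$ and push its boundary into $O$. Lift it to $E$, apply $\Phi_t$, and project to $M$. This compresses the map into $B$ while keeping its boundary in $B$. So $B\to M$ is a homotopy equivalence, and $F$ is contractible.
\end{proof}

This proves the necessity in Theorem~\ref{th:main}, part (1) of Theorem~\ref{th:twist}, and the necessity in part (2). Part (3) will follow from Proposition~\ref{prop:Rnec} and the sufficiency statements.

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:twist}: sufficiency}

We now assume that (R) holds and that $F\simeq U_0$, an open subset of a Euclidean space. We first replace $P$ by a smooth bundle. We then choose plans for all initial states of that bundle at once. Last, we execute these plans by an autonomous feedback.

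\mab{Construction of the bundle.}
Call a smooth bundle {\em framed} if its vertical tangent bundle is trivial. To {\em thicken} a bundle is to take its product with some $\R^j$.

\begin{lemma}\label{lem:embedding}
Let $E\to Z$ be framed, and let $V=E\times\R^j$ with $j\geq2\dim E+3$. Let $e:V\to V$ be a smooth open embedding over $Z$ that is homotopic over $Z$ to the identity. For every compact $C\subseteq V$, there is a diffeomorphism of $V$ over $Z$ that equals $e$ on $C$ and is homotopic to $e$ over $Z$ relative to $C$.
\end{lemma}

\begin{proof}
All maps and homotopies in this proof are over $Z$. The velocity of an isotopy over $Z$ is vertical. Extending it to a compactly supported vertical field shows that the isotopy extension theorem holds over $Z$ for compact sets.

In the framing, the vertical derivative of $e$ along $E\times0$ is a map $E\to\GL_\ell$, where $\ell$ is the fibre dimension of $V$. Since $j\geq\dim E+2$, the inclusion $\GL_j\to\GL_\ell$ induces a bijection on homotopy classes of maps from $E$ or from its open subsets. After composing $e$ with an automorphism of the vector bundle $V\to E$, we may thus assume that this derivative is homotopic to the constant identity matrix.

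Enlarge $C$ to a set of the form $\{(x,y):x\in\operatorname{supp}\varrho,\ |y|\leq\varrho(x)\}$, with $\varrho\geq0$ continuous and compactly supported. Let $E'$ be a relatively compact open neighborhood of $\operatorname{supp}\varrho$. Take a smooth homotopy $h_t$ from the zero section to $e|_{E\times0}$. By general position, a perturbation of its $\R^j$-component for $0<t<1$ makes each $h_t$ an injective immersion. Extend $h_t|_{E'}$ to an ambient isotopy $\alpha_t$, and put $e'=\alpha_1^{-1}e$. Then $e'$ fixes $E'\times0$ pointwise, and $\alpha_t^{-1}h_t$ is a homotopy from the zero section to $e'|_{E\times0}$ relative to $E'\times0$.

Let $m_t(x,y)=(x,ty)$. On $E'\times\R^j$, the open embeddings $m_t^{-1}e'm_t$ extend smoothly to $t=0$, where they equal $(x,y)\mapsto(x,L(x)y)$ for some $L:E'\to\GL_j$. The vertical derivative of $e'$ along $E'\times0$ is block triangular, with diagonal blocks the identity and $L$. By our normalization, $L$ is homotopic to the identity matrix. Hence the inclusion of $E'\times\R^j$ is isotopic to $e'$ through open embeddings that fix $E'\times0$. Extend this isotopy from $C$ to an ambient isotopy $\beta_t$.

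Now $\beta_1=e'$ on $C$. On $E\times0$, both maps are homotopic to the zero section relative to $\operatorname{supp}\varrho\times0$. They are therefore homotopic relative to $C$ on $(E\times0)\cup C=\{|y|\leq\varrho(x)\}$. This set is a strong deformation retract of $V$ over $Z$, so they are homotopic relative to $C$ on $V$. The diffeomorphism $\alpha_1\beta_1$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:mazur}
Let $h:E_1\to E_2$ be a fibre homotopy equivalence between framed bundles over a manifold $Z$. After thickening both bundles, $h$ is homotopic over $Z$ to a diffeomorphism over $Z$.
\end{lemma}

\begin{proof}
Again all maps are over $Z$, and we take $h$ smooth. Let $V_i=E_i\times\R^{j_i}$ have equal dimensions, with $j_1,j_2$ large. Pairing $h$ with an embedding of $E_1$ in $\R^{j_2}$ embeds $E_1$ in $V_2$. The normal bundle is stably trivial of rank $j_1>\dim E_1$, hence trivial. A fibrewise tubular neighborhood gives an open embedding $a:V_1\to V_2$ homotopic to $h$. A homotopy inverse of $h$ likewise gives an open embedding $b:V_2\to V_1$. Let $T$ be the manifold obtained as the increasing union
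$$
V_1\xrightarrow{\ a\ }V_2\xrightarrow{\ b\ }V_1\xrightarrow{\ a\ }V_2\longrightarrow\cdots.
$$
Denote by $V^0\subseteq V^1\subseteq\cdots$ the copies of $V_1$ in $T$. Each inclusion is given by $e=ba$.

Fix an exhaustion of $V_1$ by compact sets $K_n$. We construct diffeomorphisms $\psi_n:V^n\to V_1$, starting with the identity $\psi_0$. Given $\psi_n$, choose a compact set $C_n\subseteq V^n$ whose interior contains $C_{n-1}$, the set $\psi_n^{-1}(K_n)$, and the copies of $K_n$ in $V^0,\dots,V^n$. Let $\psi$ be the diffeomorphism given by Lemma~\ref{lem:embedding} for $e$ and $C_n$, and put $\psi_{n+1}=\psi_n\psi^{-1}$. The restriction of $\psi_{n+1}$ to $V^n$ is $\psi_n\psi^{-1}e$. It equals $\psi_n$ on $C_n$, and is homotopic to $\psi_n$ relative to $C_n$.

The $\psi_n$ are thus eventually constant near each point of $T$. Their limit $\Psi_1:T\to V_1$ is an injective local diffeomorphism. It is onto because its image contains every $K_n$. The homotopies are also eventually stationary near each point, so they concatenate to a homotopy from the identity to $\Psi_1|_{V^0}$.

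The same construction with $ab$ gives a diffeomorphism $\Psi_2:T\to V_2$ whose restriction to the first copy of $V_2$ is homotopic to the identity. Then $\Psi_2\Psi_1^{-1}\simeq a\simeq h$.
\end{proof}

\begin{proposition}\label{prop:bundle}
There is an open set $E\subseteq M\times\R^r$ whose projection $p:E\to M$ is a smooth fibre bundle, fibre homotopy equivalent to $P$. If $P$ is fibre homotopy trivial, we can take $E=M\times U_0$.
\end{proposition}

\begin{proof}
The last assertion is clear. In general, cover $M$ by finitely many open sets, each a disjoint union of contractible ones. (Take the open stars of a barycentric subdivision, grouped by the dimension of the original simplex.) Over each of them, $P$ is equivalent to the framed product bundle with fibre $U_0$.

Suppose that $c_i:E_i\to P|_{Z_i}$, $i=1,2$, are fibre homotopy equivalences from framed bundles over open sets. After thickening, Lemma~\ref{lem:mazur} gives a diffeomorphism $\psi$ from $E_1$ to $E_2$ over $Z_1\cap Z_2$, and a homotopy over $Z_1\cap Z_2$ from $c_1$ to $c_2\psi$. Glue the bundles by $\psi$. Evaluate the homotopy at a time given by a function on $Z_1\cup Z_2$ that is $0$ near $Z_1-Z_2$ and $1$ near $Z_2-Z_1$. This yields a map from the glued bundle to $P$ which is a homotopy equivalence on each fibre.

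Now replace the glued bundle by the total space of a vector bundle complementary to its vertical tangent bundle. The result is framed. It is still locally trivial, because a vector bundle over the product of a ball with a manifold is pulled back from that manifold.

By induction, $P$ is equivalent to a framed bundle over $M$. For large $r$, this bundle embeds over $M$ in $M\times\R^r$ with trivial normal bundle. Let $E$ be a fibrewise tubular neighborhood of it.
\end{proof}

\mab{Construction of the plans.}
The constant paths form a section of $P$ over $B$ that is a homotopy equivalence $B\to P$. Transporting it to $E$ and smoothing it, we obtain a section $s(x)=(x,a(x))$ over $B$ such that $s:B\to E$ is a homotopy equivalence. For a small smooth function $\varrho>0$ on $B$, the tube
$$
N:=\{(x,y):x\in B,\ |\eta|<1\},\qquad \eta:=\frac{y-a(x)}{\varrho(x)},
$$
lies in $E$, and its inclusion is a homotopy equivalence.

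Let $X_N$ be the vector field $\dot x=f(x,0)$, $\dot\eta=-\eta$ on $N$. The set $K=s(A)$ is asymptotically stable for $X_N$, with basin $N$. Let $W:N\to[0,\infty)$ be a proper Lyapunov function with $\dot W\leq-W$. We define the {\em extended system} on $E$ by
\begin{equation}\label{eq:ext}
\dot x=f(x,v),\qquad\dot y=g(x,y)+v',
\end{equation}
where $g$ is smooth and agrees with the $y$-component of $X_N$ on $\{W\leq2\}$. We abbreviate~\eqref{eq:ext} as $\dot z=\hat f(z,w)$, with input $w=(v,v')$. Thus $\hat f(\cdot,0)=X_N$ on $\{W\leq2\}$. Trajectories of the extended system are required to stay in $E$.

\begin{lemma}\label{lem:disc}
Let $b:(D^k,\partial D^k)\to(E,N)$ be continuous. There is a family of plans for~\eqref{eq:ext}, identically zero for $\lambda$ near $\partial D^k$, whose trajectories from $b(\lambda)$ end in $N$.
\end{lemma}

\begin{proof}
Since $N\to E$ is a homotopy equivalence, $b$ extends to $\tilde H:D^k\times I\to E$ with $\tilde H(\cdot,0)=b$ and $\tilde H(J)\subseteq N$. By (R), the family $p\tilde H$ is equivalent to the trajectories $x(\lambda,\tau)$ of plans $(\sigma,v)$. We lift this equivalence to $E$, starting from $\tilde H$. On $D^k\times\{0\}$ we take the stationary lift, and on $J$ the lift that keeps $\eta$ constant. The homotopy lifting property extends these to $D^k\times I$. We obtain a continuous $y(\lambda,\tau)$ such that $(x,y)$ takes values in $E$, starts at $b$, and maps $J$ into $N$.

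These properties survive small uniform perturbations that keep the initial values. We may therefore add a small positive constant to $\sigma$, recompute $x$, and replace $y$ by a Bernstein polynomial in $\tau$. Then $(x,y)$ is the trajectory of the plan $(\sigma,v,v')$, where $v'=\sigma^{-1}\partial_\tau y-g(x,y)$.

For $\lambda$ in a collar of $\partial D^k$, the whole trajectory lies in $N$. Truncate by a function that is $1$ outside the collar and $0$ near $\partial D^k$. Finally, cut off the input within the region where $\sigma$ now vanishes.
\end{proof}

\begin{lemma}\label{lem:plans}
There is a family of plans for~\eqref{eq:ext}, indexed by $z\in E$, whose trajectory from $z$ ends in $\{W<1\}$, and such that $w=0$ for $z\in\{W\leq2\}$.
\end{lemma}

\begin{proof}
Take a locally finite triangulation of $E$ with a subcomplex $L$ such that $\{W\leq2\}\subseteq L\subseteq N$. Let $L_j$ be the union of $L$ and the $j$-skeleton, with $L_{-1}=L$. By induction on $j$, we construct a family of plans indexed by $E$ that is zero on $L$, whose trajectories all exist, and whose endpoint map $e_j:E\to E$ sends $L_j$ into $N$. For $j=-1$ we take the zero plans.

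Given the family for $j-1$, apply Lemma~\ref{lem:disc} to the restriction of $e_{j-1}$ to each $j$-simplex not in $L$. Together with the zero plans on $L_{j-1}$, this gives a family indexed by $L_j$. Extend it to $E$ by Tietze's theorem. Its trajectory from $e_{j-1}(z)$ exists for $z$ in an open neighborhood of $L_j$. Truncate by a function that is $1$ on $L_j$ and is supported in that neighborhood, and append the result to the previous family. This completes the induction.

For $j=\dim E$, all endpoints lie in $N$. We append the plan that follows $X_N$ from $e_j(z)$ for the time $t=W(e_j(z))$. At its end, $W\leq te^{-t}<1$. If $z\in\{W\leq2\}$, then $e_j(z)=z$ and this last trajectory stays in $\{W\leq2\}$, so its input is zero.
\end{proof}

\mab{Construction of the feedback.}
We add a memory $\xi\in\R^\nu$ and a clock $\tau\in\R$. The controller alternately copies the state to the memory and runs the plan of the stored state. The speed of the clock prevents escape when the memory is wrong. Near the target, the memory and the clock are driven to zero.

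Choose a proper embedding $\iota:E\to\R^\nu$ with $|\iota|<1$ on $\{W\leq1\}$ and $|\iota|\geq4$ outside $\{W<2\}$. It is obtained by scaling any proper embedding and appending one coordinate. Add pauses to the plans of Lemma~\ref{lem:plans} so that they vanish for $\tau$ near $0$ and $1$. Extend them from $\iota(E)$ to $\R^\nu$, keeping this property, with $w=0$ for $|\xi|\leq3$. A fine smooth approximation then gives smooth functions $\sigma(\xi,\tau)\geq0$ and $w(\xi,\tau)$ such that
\begin{itemize}
\item $\sigma$ and $w$ vanish for $\tau$ near $0$ and $1$, and $w=0$ for $|\xi|\leq2$;
\item for $\xi=\iota(z)$, the {\em planned trajectory} from $z$ exists and ends in $\{W<1\}$.
\end{itemize}
Extend $\sigma$ and $w$ by zero for $\tau\in[-1,0]$, and then with period $2$. Let $b(\tau)\geq0$ be smooth and $2$-periodic, zero on $[0,1]$, with $\int_{-1}^0b=1$. We call the even translates of $[-1,0]$ {\em sampling intervals}, and those of $[0,1]$ {\em running intervals}.

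Choose a smooth function $c(z,\xi)\in[0,1]$ that equals $1$ whenever $\xi=\iota(z_0)$ and $z$ lies on the planned trajectory from $z_0$, and whose support is proper over $\R^\nu$. For instance, apply a cutoff to $|\iota(z)|^2/R(\xi)$, with $R$ smooth and large.

There is a nonincreasing function $\delta:[0,\infty)\to(0,1]$ with the following property:
\begin{itemize}
\item[$(*)$] if $|\iota(z(0))-\xi|\leq\delta(|\xi|)$ and $0\leq\varepsilon(\tau)\leq\delta(|\xi|)$, then the solution of $dz/d\tau=(c\sigma+\varepsilon)\hat f(z,w)$, with $\xi$ constant, has $z(1)\in\{W<1\}$.
\end{itemize}
Indeed, suppose that no positive constant works on some ball of values of $\xi$. As $\iota$ is proper, a sequence of counterexamples has a subsequence with $z(0)\to z_0$, $\xi\to\iota(z_0)$ and $\varepsilon\to0$ uniformly. These solutions converge to the planned trajectory from $z_0$, a contradiction.

Choose smooth positive functions $\rho(z)$ and $\varepsilon(z,\xi)$ such that, for all $\tau$,
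\begin{equation}\label{eq:small}
\begin{gathered}
\rho(z)\leq\delta(|\iota(z)|+2),\qquad\varepsilon(z,\xi)\leq\delta(|\xi|),\\
\varepsilon(z,\xi)\,\bigl|d\iota\,\hat f(z,w(\xi,\tau))\bigr|\leq\rho(z)/2.
\end{gathered}
\end{equation}
Put $\mu=c\sigma+\varepsilon>0$ and $\Delta=\xi-\iota(z)$. Let $\beta(z,\xi)\in[0,1]$ be smooth, positive exactly on
$$
\Omega:=\{W<1,\ |\xi|<2\},
$$
and equal to $1$ on $\Omega':=\{W\leq\frac12,\ |\xi|\leq\frac32\}$. The closed loop is
\begin{equation}\label{eq:loop}
\begin{cases}
\dot z=\hat f(z,w(\xi,\tau)),\\
\dot\xi=-2(1-\beta)\,\mu^{-1}\,b(\tau)\,\rho(z)^{-2}\,|\Delta|^2\Delta-\beta\xi,\\
\dot\tau=(1-\beta)\,\mu^{-1}-\beta\tau.
\end{cases}
\end{equation}
It is a dynamic feedback for~\eqref{eq:plant} on the bundle $E\times\R^{\nu+1}\to M$, with $\kappa$ the $v$-component of $w$.

\begin{lemma}\label{lem:enter}
Every solution of~\eqref{eq:loop} reaches $\Omega\times\R$ in finite time.
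\end{lemma}

\begin{proof}
Suppose that a maximal forward solution never does. Then $\beta=0$ along it, and we can take $\tau$ as the independent variable:
$$
\frac{dz}{d\tau}=(c\sigma+\varepsilon)\hat f(z,w),\qquad\frac{d\xi}{d\tau}=-2b\rho^{-2}|\Delta|^2\Delta.
$$
On a running interval, $\xi$ is constant, and $d\iota(z)/d\tau$ is bounded by~\eqref{eq:small} and the choice of $c$. On a sampling interval, $|d\iota(z)/d\tau|\leq\rho/2\leq\frac12$, and $|\Delta|$ grows at rate at most $\frac12$. So the solution stays in a compact set while $\tau$ is bounded. On that set $\dot\tau$ is bounded below by a positive constant. Hence $\tau$ is unbounded, and the solution crosses a complete sampling interval, which we take to be $[-1,0]$.

Let $\delta_*=\delta(|\iota(z(0))|+1)$. On $[-1,0]$, the point $\iota(z)$ moves by at most $\frac12$, so $\rho(z)\leq\delta_*$. Wherever the function $\zeta=|\Delta|-(\tau+1)\delta_*/2$ is positive, it satisfies
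$$
\frac{d\zeta}{d\tau}\leq-2b\,\delta_*^{-2}\zeta^3,\qquad\mbox{that is,}\qquad\frac{d}{d\tau}\,\zeta^{-2}\geq4b\,\delta_*^{-2}.
$$
If $\zeta(0)>0$, then $\zeta>0$ on all of $[-1,0]$, and integration gives $\zeta(0)\leq\delta_*/2$. In every case, $|\Delta(0)|\leq\delta_*\leq1$. It follows that $|\xi(0)|\leq|\iota(z(0))|+1$, and therefore $|\Delta(0)|\leq\delta(|\xi(0)|)$.

By $(*)$, we have $z(1)\in\{W<1\}$. On the next sampling interval $w=0$, so $z$ remains in $\{W<1\}$, where $|\iota|<1$. The estimate above gives $|\Delta(2)|\leq1$, whence $|\xi(2)|<2$. The solution is then in $\Omega\times\R$, a contradiction.
\end{proof}

It remains to analyze~\eqref{eq:loop} on $\Omega\times\R$. There $w=0$, so $\dot W\leq-W$. Moreover $|\iota(z)|<1$, so $|\xi|\geq1$ implies $\langle\xi,\Delta\rangle\geq0$, and hence $\frac{d}{dt}|\xi|\leq-\beta|\xi|$. Thus $(z,\xi)$ stays in a compact subset of $\Omega$. On this subset, $\beta$ is bounded below by a positive constant and $\mu^{-1}$ is bounded uniformly in $\tau$. The solution therefore exists for all positive times, and $(z,\xi)$ eventually enters $\Omega'$. On the forward invariant set $\Omega'\times\R$, the system is
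$$
\dot z=X_N(z),\qquad\dot\xi=-\xi,\qquad\dot\tau=-\tau.
$$
Hence $s(A)\times\{0\}\times\{0\}$ is globally asymptotically stable, and $\kappa=0$ near it. If $P$ is fibre homotopy trivial, the bundle we used is $M\times U_0\times\R^{\nu+1}$. This completes the proofs of Theorems~\ref{th:main} and~\ref{th:twist}.

\subsection{Proof of Theorem~\ref{th:R}}

Fix a Riemannian metric on $M$. For a smooth vector field $Y$, let $\mathcal D_Y$ be the set of $(x,t)$ with $t\geq0$ for which $e^{tY}x$ is defined. Call $Y$ {\em available} if the following holds for each compact $C\subseteq\mathcal D_Y$ and each $\epsilon>0$: there is a family of plans indexed by $(x,t)\in C$, with $\sigma=0$ when $t=0$, whose trajectory from $x$ ends within $\epsilon$ of $e^{tY}x$. Let $\cL$ be the set of $Y$ such that $Y$ and $-Y$ are available.

Concatenation and the continuity of flows give, by induction on $l$, the following fact. Let $Y_1,\dots,Y_l$ be available, and let $x$ and $t_1,\dots,t_l\geq0$ depend continuously on a parameter in a compact space. If
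\begin{equation}\label{eq:comp}
e^{t_lY_l}\cdots e^{t_1Y_1}x
\end{equation}
is defined, then it is uniformly approximated by the endpoints of a family of plans applied from $x$, with $\sigma=0$ wherever all the $t_i$ vanish.

\begin{lemma}\label{lem:saturate}
The fields $f(\cdot,v)$, $v\in\R^m$, are available. Available fields are closed under sums, multiplication by smooth nonnegative functions, and local $C^1$ limits. If $Y\in\cL$ is complete and $Z$ is available, then $(e^{-aY})_*Z$ is available for all $a\in\R$. The set $\cL$ is a Lie algebra and a $C^\infty(M)$-module.
\end{lemma}

\begin{proof}
For $f(\cdot,v)$, use the constant plan $(t,v)$. Multiplication by a nonnegative function reparametrizes the flow by a continuous nonnegative time that vanishes at $t=0$. Closure under limits follows from the continuous dependence of flows. Closure under sums follows from~\eqref{eq:comp} and the formula $e^{t(Y+Z)}=\lim_n(e^{tY/n}e^{tZ/n})^n$.

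The flow of $(e^{-aY})_*Z$ is $e^{-aY}e^{tZ}e^{aY}$. Replace $a$ by $a\min(1,t/t_0)$, so that all three times vanish at $t=0$. This changes the map only for $t\leq t_0$. When $t_0$ is small, both versions are then uniformly close to the identity on a given compact set. So~\eqref{eq:comp} applies.

A smooth function is a difference of smooth nonnegative ones, so $\cL$ is a module. If $Y,Z\in\cL$ and $Y$ has compact support, then
$$
[Y,Z]=\lim_{a\downarrow0}a^{-1}\bigl((e^{-aY})_*Z-Z\bigr)\in\cL.
$$
The general case follows by cutting off $Y$ and passing to the limit.
\end{proof}

\begin{lemma}\label{lem:span}
If $\cL$ spans every tangent space of $M$, then {\rm(R)} holds.
\end{lemma}

\begin{proof}
Let $H$ be admissible, and let $C$ be its image. Choose compactly supported $Y_1,\dots,Y_l\in\cL$ that span along $C$. For $x\in C$, the map $t\mapsto e^{t_lY_l}\cdots e^{t_1Y_1}x$ from $\R^l$ to $M$ is a submersion at $0$. Restrict it to the orthogonal complement of the kernel of its derivative, and invert it. This gives a continuous choice $t(x,x')$ of times that carry $x$ to any nearby $x'$, with $t(x,x)=0$.

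Take a fine subdivision $0=u_0<\dots<u_n=1$. For $u\in I$, use these times to go from $H(\lambda,\min(u,u_{i-1}))$ to $H(\lambda,\min(u,u_i))$, for $i=1,\dots,n$. Split each time into its positive and negative parts. This writes $H(\lambda,u)$ in the form~\eqref{eq:comp}, with $x=H(\lambda,0)$ and with times that vanish at $u=0$. Hence there is a family of plans indexed by $(\lambda,u)$ whose trajectories $x(\lambda,u,\tau)$ satisfy
$$
x(\lambda,u,0)=x(\lambda,0,\tau)=H(\lambda,0),
$$
and for which $x(\lambda,u,1)$ is as close to $H(\lambda,u)$ as we wish.

Let $\chi(\lambda)\in[0,1]$ be continuous, equal to $0$ on $\partial D^k$, and equal to $1$ outside a collar on which $H(\lambda,I)\subseteq B$. The five families
$$
H(\lambda,\tau),\quad H(\lambda,\chi\tau),\quad x(\lambda,\chi\tau,1),\quad x(\lambda,\chi\tau,\tau),\quad x(\lambda,\chi,\tau)
$$
are admissible, and each is equivalent to the next. The second and the third are uniformly close, so we join them by short geodesics. For the other pairs, we interpolate the arguments linearly. The last family consists of trajectories.
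\end{proof}

We now check that $\cL$ spans in the three cases. In each, the system is affine, and every input field $f_i$ lies in $\cL$, because $\pm f_i=\lim_{a\to\infty}a^{-1}(f_0\pm af_i)$.

\xc{Bracket-generating systems:} The claim holds because $\cL$ is a Lie algebra.

\xc{Mechanical systems:} The module $\cL$ contains all vertical fields on $TQ$. Let $Y$ be a vector field on $Q$ and $Y^v$ its vertical lift. For $a>0$, the field $a^{-1}(e^{-aY^v})_*f_0$ is available and projects to $Y+\dot q/a$. Subtract its vertical part and let $a\to\infty$. This shows that the horizontal lift of every $Y$ is available.

\xc{The rigid body:} Let $e_1,e_2,e_3$ be the standard left-invariant fields on $SO(3)$ and $\partial_i=\partial/\partial\omega_i$. Modulo $\partial_1,\partial_2\in\cL$, the drift is $\sum_i\omega_ie_i+c\,\omega_1\omega_2\partial_3$, with $c\neq0$. Translate $\omega_1$ or $\omega_2$ by $\pm a$, divide by $a$, and let $a\to\infty$. We find that $e_1+c\omega_2\partial_3$ and $e_2+c\omega_1\partial_3$ lie in $\cL$. The bracket of the former with $\partial_2$ gives $\partial_3\in\cL$. Hence $e_1$, $e_2$ and $e_3=[e_1,e_2]$ lie in $\cL$. This concludes the proof.

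\subsection{Proof of Corollaries~\ref{cor:closed} and~\ref{cor:energy}}

Both rely on the next lemma.

\begin{lemma}\label{lem:onto}
Let $Q$ be a closed connected manifold with finite fundamental group, and let $M=Q$ or $M=TQ$. If a compact set $K$ is globally asymptotically stable for a dynamic feedback on $E\to M$, then $K$ projects onto $Q$.
\end{lemma}

\begin{proof}
We may assume that $d=\dim Q\geq2$. Pulling back to the universal cover, which is finite, we may also assume that $Q$ is simply connected. The projection $\pi:E\to Q$ is a fibration with fibre equivalent to $U$. Take coefficients in $\Z/2$, and let $r$ be the highest degree with $H_r(U)\neq0$. By Lemma~\ref{lem:corner}, $H_{d+r}(E)\neq0$.

Suppose that $q\notin\pi(K)$. The manifold $Q-\{q\}$ has no homology in degrees $d$ and above, so the Serre spectral sequence gives $H_{d+r}(\pi^{-1}(Q-\{q\}))=0$. But this open set contains $K$, so the flow carries every cycle of $E$ into it. Hence $H_{d+r}(E)=0$, a contradiction.
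\end{proof}

\mab{Aspherical and closed state spaces.}
Let $\tilde B$ be the preimage of $B$ in the universal cover $\tilde M$. By lifting paths, $F$ is also the homotopy fibre of $\tilde B\to\tilde M$. If $\tilde M$ is contractible, then $F\simeq\tilde B$, which is a manifold. Part (1) of Corollary~\ref{cor:closed} thus follows from Theorems~\ref{th:main} and~\ref{th:twist}.

If $\tilde M$ is not contractible, then over some field its highest nonzero homology has degree $d\geq2$. If $F$ were equivalent to a finite-dimensional complex, Lemma~\ref{lem:corner} would give $\tilde B$ nonzero homology in some degree at least $2$. When $A$ is a point or a circle, this is impossible, since $\tilde B$ is equivalent to a covering space of $A$. This proves part (2).

Finally, let $M$ be closed and $A\neq M$, and suppose that a feedback on $M\times U$ regulates $A$. For fixed $u_0\in U$, the maps $x\mapsto p\,\Phi_t(x,u_0)$ deform the identity of $M$ to a map that is not onto. This contradicts the invariance of the degree modulo $2$. The second statement of part (3) is Lemma~\ref{lem:onto}.

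\mab{Energy levels.}
If $h<\max V$, then $A$ does not project onto $Q$, and Lemma~\ref{lem:onto} gives part (1) of Corollary~\ref{cor:energy}.

Let $h>\max V$, so that $\dot q\neq0$ on $A$. The state feedback that imposes
$$
\nabla_{\dot q}\dot q=-\operatorname{grad}V-(\cH-h)\dot q
$$
gives $\dot{\cH}=-(\cH-h)|\dot q|^2$. So the standing assumption holds. The map $A\to Q$ is isomorphic to the unit tangent bundle, so $P$ is equivalent to the pullback of that bundle to $TQ$, and $F\simeq S^{d-1}$. Theorems~\ref{th:main}--\ref{th:R} now give stabilizability, the bound $\dim U\geq d-1$, and the criterion for trivial bundles. The unit tangent bundle of $S^d$ is fibre homotopy trivial exactly when $d=1,3,7$; see~\cite{milnorspanier,adams}.

The bound on $\dim U$ is attained by an explicit controller. Its state is a unit vector $u\in T_qQ$. With $c(q)=\sqrt{2(h-V(q))}$, we impose
$$
\nabla_{\dot q}u=0,\qquad\nabla_{\dot q}\dot q=dc(\dot q)\,u-(\dot q-cu).
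$$
Then $|\dot q-cu|$ decays like $e^{-t}$. The compact set $\{\dot q=cu\}$ is thus globally asymptotically stable, and it is the image of the section $u=\dot q/|\dot q|$ over $A$. This proves part (2).

Suppose now that a feedback on $TQ\times U$ regulates $A$. For fixed $u_0$ and large $t$, the map $q\mapsto p\,\Phi_t(0_q,u_0)$ avoids the zero section, and its projection to $Q$ is homotopic to the identity. Lifting this homotopy to the bundle of nonzero tangent vectors yields a nowhere vanishing vector field on $Q$. Hence $\chi(Q)=0$, which proves part (3).

\end{document}
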